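# Hidden Memory and the Resolution Limit of Dynamical Information in the Copy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical information, the drop $I_k$ in conditional entropy produced by the $k$th past state, has been proposed as a more faithful measure of memory than autocorrelations. For the binary process that selects a lag $k$ with probability $\rho(k)$ and copies it with fidelity $\alpha>1/2$, Leighton and Lynn argued that $I_k$ cannot decay faster than $\rho(k)^2$. We disprove this for every $1/2<\alpha<1$. We construct a positive, nonmonotonic distribution with $\rho(k)=k^{-1+o(1)}$ but $I_k\le k^{-3+o(1)}$ on a set of lags of upper density one. The memory is hidden in bands $K<k\le\Lambda K$, whose ratio $\Lambda$ can grow at any rate $o(\ln K)$. We then prove a lower bound for arbitrary $\rho$. It shows that this ratio is optimal among distributions with $\rho(k)=O(k^{-1}\ln k)$, a class that contains our examples.

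## I. Introduction

A basic question about a stochastic process is how strongly its present depends on each part of its past. One answer is to reveal the past one state at a time and record each drop in the conditional entropy of the present [1]. Leighton and Lynn call these drops the dynamical information $I_k$, and use their decay to characterize memory in animal behavior [2].

Their main test case is a process that selects a lag $k$ with probability $\rho(k)$ and copies the state at that lag with fidelity $\alpha$ [3]. For $\alpha>1/2$ they derive the approximate bound

$$I_k\ge\tfrac12(2\alpha-1)^2\rho(k)^2,\tag{1}$$

and conclude that dynamical information never decays faster than $\rho(k)^2$. The claim is plausible because all couplings are positive. Indeed, Eq. (1) is a true inequality for the Gaussian process with the same autocorrelations (Sec. III A).

The copy process is a discrete autoregression [4], or mixture transition distribution model [5]. Entropies of such chains have been approximated for weak correlations [6]. The closest rigorous lower bound we know is due to Ost and Takahashi [7], for finite order: if a conditioning set omits relevant lags, then some omitted lag has nonzero conditional covariance with the present. That lag need not lie in a prescribed range. Finite-memory prediction is well understood for linear predictors [8, 9], and cancellations of conditional dependence are known in multivariate autoregressions [10]. None of these results decides Eq. (1).

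In this article, we show that Eq. (1) can fail by a power of $k$ over arbitrarily many decades of lags. We also prove that it survives in a weaker form, in which the lag is blurred by a factor of order $\ln k$. Our proofs use the random forest of Hammond and Sheffield [11]. Stein's method was applied to that forest by Igelbrink and Wakolbinger [12], and filtering with a score function goes back to Masreliez [13].

## II. Copy Model and Main Results

Fix $1/2<\alpha<1$ and put $\theta=2\alpha-1$. The copy process is the stationary sequence $x_t=\pm1$ with

$$p(x_t\mid x_{t-1},\dots)=\tfrac12(1+x_tm_t),\qquad m_t=\sum_{k\ge1}a_kx_{t-k},\qquad a_k=\theta\rho(k).\tag{2}$$

Let $W_k=(x_{-1},\dots,x_{-k})$, $h_k=H[x_0\mid W_k]$ and $I_k=h_{k-1}-h_k$, with entropy in nats.

The derivation of Eq. (1) replaces the states outside $W_k$ by their unconditional mean, zero. Their conditional mean, however, depends on $W_k$, and it can cancel the direct effect of the observed states.

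**Theorem 1 (hidden bands).** *Let $1/2<\alpha<1$ and $1\le s<3/2$, and let $\Lambda(K)\ge2$ satisfy $\Lambda(K)=o(\ln K)$. There is a strictly positive distribution $\rho(k)=O(k^{-1}\ln k)$ and an infinite sequence of integers $K$ along which*

$$\rho(k)=k^{-s+o(1)}\ \text{ uniformly for }K<k\le\Lambda(K)K,\qquad\sum_{K<k\le\Lambda(K)K}I_k\le\frac{\ln^3K}{K^2}.\tag{3}$$

Equation (1) would make the sum at least $K^{1-2s-o(1)}$. Now take $s=1$ and $\Lambda\to\infty$. At most $K$ lags in each band can have $I_k>K^{-3}\ln^3K$. Hence, on a set of lags of upper density one,

$$\rho(k)=k^{-1+o(1)}\qquad\text{while}\qquad I_k\le k^{-3+o(1)}.$$

For the converse, define

$$\mathcal E_K=1+\sum_{k\ge1}\min(k,K)\,a_k^2.$$

This is bounded for every stationary example in Ref. [3], and it is $O(\ln K)$ whenever $\rho(k)=O(k^{-1}\ln k)$.

**Theorem 2 (resolution limit).** *For each $1/2<\alpha<1$ there is $c>0$ with the following property. Given any distribution $\rho$ and any $\eta,p>0$, for all sufficiently large $K$ and all $L>K$,*

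$$\sum_{K<k\le L}I_k\ \ge\ \frac{c}{\mathcal E_K\ln K}\sum_{\eta K\ln K<k\le L}\rho(k)^2\ -\ K^{-p}.\tag{4}$$

Suppose that $\rho(k)=O(k^{-1}\ln k)$ and that $\rho(k)=k^{-s+o(1)}$ on bands $K<k\le2\eta K\ln K$. By Eq. (4) with $p=2s$, each band carries information at least $K^{1-2s-o(1)}$. Thus the ratio $o(\ln K)$ in Theorem 1 cannot be replaced by any positive multiple of $\ln K$.

## III. Correlations, Clusters, and Prediction

This section collects results that hold for all *admissible* weights, meaning $a_k\ge0$ and $\sum_ka_k\le\theta$. The symbol $\lesssim$ hides constants that depend only on $\alpha$. We write $\|X\|=(\mathbb EX^2)^{1/2}$ for random variables, $\|g\|_p$ for the $\ell^p$ norm of a sequence, and $\mathcal F_t=\sigma(x_y:y\le t)$.

We identify a sequence with its generating function $g(z)=\sum_kg_kz^k$, so products are convolutions. We put $\bar g(z)=g(1/z)$, $|g|^2=g\bar g$, $[g]_k=g_k$ and $g\cdot x=\sum_kg_kx_{-k}$. Inequalities between sequences are coefficientwise.

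### A. Autocorrelations

The innovations $\varepsilon_t=x_t-m_t$ are bounded martingale differences with variance $\sigma^2=\mathbb E[1-m_0^2]$. We have $x_t=\sum_{j\ge0}u_j\varepsilon_{t-j}$, where $u=1/(1-a)$ satisfies $u\ge a$ and $\|u\|_1\le1/(1-\theta)$. The spectral density is therefore $S=\sigma^2/|1-a|^2$, and the Azuma–Hoeffding inequality gives

$$\|g\cdot x\|_{L^4}\lesssim\|g\|_2.\tag{5}$$

The weight $\sqrt{\min(j,K)}$ is subadditive in $j$. By Young's inequality, the weighted $\ell^2$ norm of $a^r$ is at most $r\theta^{r-1}$ times that of $a$. Summing over $r$ gives

$$\sum_{j\ge0}\min(j+1,K)\,u_j^2\lesssim\mathcal E_K.\tag{6}$$

Linear statistics never hide a lag. Let $\varphi_{kj}$ be the coefficients of the best linear predictor of order $k$. The Durbin–Levinson recursion [14], solved downward, reads

$$\varphi_{k-1,j}=\frac{\varphi_{kj}+\varphi_{kk}\varphi_{k,k-j}}{1-\varphi_{kk}^2}.$$

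For finitely supported $a$, we have $\varphi_{kj}=a_j$ when $k$ is large, so induction gives $\varphi_{kk}\ge a_k$ for all $k$. Truncation extends this to all admissible $a$. A Gaussian process has $I_k=-\frac12\ln(1-\varphi_{kk}^2)$, so the Gaussian process with spectral density $S$ obeys Eq. (1).

### B. Clusters

The process can be built from a random forest, as in Ref. [11]. Independently for each $t$, choose the parent $t-k$ with probability $a_k$, and otherwise make $t$ a root. Then give each cluster, or connected component, an independent fair sign. The probability that $t-j$ lies on the ancestral line of $t$ is $u_j$. By Kolmogorov's zero–one law, $\bigcap_t\mathcal F_t$ is trivial.

Let $\mathcal T_y$ consist of $y$ and its descendants. Given the earlier choices, a site $t>0$ joins $\mathcal T_0$ with probability $p_t=\sum_{y\in\mathcal T_0,\,y<t}a_{t-y}$. With $\mu=\ln(1/\theta)$, the process

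$$\exp\sum_{t=1}^n\big[\mu\mathbf 1_{t\in\mathcal T_0}-(e^\mu-1)p_t\big]$$

is a supermartingale. Since $\sum_{t\le n}p_t\le\theta|\mathcal T_0\cap[0,n]|$, we obtain

$$\mathbb Ee^{(\mu-1+\theta)|\mathcal T_0|}\le1/\theta,\qquad \mu-1+\theta>0.\tag{7}$$

The cluster of a site is the tree of one of its ancestors. By translation invariance, the $r$th moment of its size is at most $\sum_y\mathbb E[\mathbf 1_{0\in\mathcal T_y}|\mathcal T_y|^r]=\mathbb E|\mathcal T_0|^{r+1}$.

### C. Entropy and Fisher information

For $K\le L$, let $\Delta=\mathbb E[x_0\mid W_L]-\mathbb E[x_0\mid W_K]$. Pinsker's inequality and the $\chi^2$ bound on relative entropy give

$$\tfrac12\|\Delta\|^2\le h_K-h_L\le\frac{\|\Delta\|^2}{1-\theta^2}.\tag{8}$$

The *score* $\zeta_t=x_t/(1+x_tm_t)$ is the derivative of $\ln p(x_t\mid x_{t-1},\dots)$ with respect to $m_t$. The scores are bounded martingale differences, and their variance is the Fisher information

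$$J=\mathbb E\zeta_t^2=\mathbb E\big[(1-m_0^2)^{-1}\big].$$

By Jensen's inequality, $J\sigma^2>1$ unless $|m_0|$ is constant. For a Gaussian autoregression the corresponding product equals one. Our construction exploits this difference.

**Lemma 1.** *On admissible weights with the $\ell^2$ distance, $\sigma^2$ and $J$ are Lipschitz, and each $h_k$ is continuous.*

*Proof.* Start processes with weights $a$ and $a'$ from stationary pasts, and update them with common uniform variables. For $t\ge1$, Eq. (5) shows that $D_t=\mathbb P(x_t\ne x_t')$ satisfies

$$D_t=\tfrac12\mathbb E|m_t-m_t'|\le O(\|a-a'\|_2)+\sum_ka_k'D_{t-k}.$$

Hence $\limsup_tD_t\lesssim\|a-a'\|_2$. This controls both $\mathbb E|m_t-m_t'|$ and the law of every finite block. ∎

### D. Prediction from a finite window

Two lemmas, proved in Appendix A, describe the nonlinear predictor. The first says that the window estimates an unobserved linear statistic through the scores.

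**Lemma 2.** *Let $G=g\cdot x$, with $g$ finitely supported on lags greater than $L$. For $1\le i\le L$, put $\xi_{-i}=\sum_{k>L}a_{k-i}x_{-k}$ and $w_i=\operatorname{Cov}(G,\xi_{-i})$. Then*

$$\Big\|\,\mathbb E\Big[G-\sum_{i=1}^Lw_i\zeta_{-i}\,\Big|\,W_L\Big]\Big\|\lesssim\|g\|_\infty\,\mathcal E_L.$$

The second says that averages of $m_t+\zeta_t/J$ are insensitive to the earlier past.

**Lemma 3.** *For any $q_1,\dots,q_K$ there is a function $\Psi$ such that*

$$\Big\|\sum_{i=1}^Kq_i\big(m_{-i}+\zeta_{-i}/J\big)-\Psi(W_K)\Big\|\lesssim\|q\|_\infty\,\mathcal E_K.$$

## IV. Hidden Bands

We first hide one band by adding a small amount of weight to a finite-order process. Fix $s$ and $\Lambda$ as in Theorem 1. In this section and Appendix B, constants in $O(\cdot)$ may depend on the starting weights $a^0$.

**Proposition.** *Let $a^0\ge0$ be supported on $[1,N]$, with at least two positive entries and $\|a^0\|_1<\theta$. Put $K=2n$ and $L=\lceil n\ln n\rceil$. For large $n$ there are admissible weights $a\ge a^0$, supported on $[1,4L]$, such that as $n\to\infty$:*

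*(i) $\|a-a^0\|_1\to0$ and $n\|a-a^0\|_\infty\to0$;*

*(ii) $a_k=n^{-s+o(1)}$ uniformly for $K<k\le\Lambda(K)K$;*

*(iii) $h_K-h_L=O(n^{-2}\ln^2n)$.*

The added weight has two parts: the band itself and a more distant *mask*. Both feed the recent states. An excess of $+1$ states in the band raises $m_0$ directly. It also explains away recent $+1$ states, which lowers the estimated input from the mask. We will make these two effects cancel.

### A. Construction

Every finite pattern has positive probability, so $|m_0|$ is not constant under $a^0$. Define

$$\kappa=(J\sigma^2)\big|_{a^0}-1>0,\qquad\nu=\frac{\kappa}{1+\kappa},\qquad\lambda=1-\|a^0\|_1.$$

Writing $\Lambda=\Lambda(2n)$, set $\gamma=\exp(-\sqrt{\ln n/\Lambda})$ and $M=\lceil\sqrt{\Lambda\ln n}\rceil$. Then

$$\gamma\to0,\qquad\gamma^M\le1/n,\qquad\gamma^\Lambda=n^{-o(1)},\qquad\Lambda=o(M),\qquad M=o(\ln n).\tag{9}$$

Let $\phi=(\gamma/n)\sum_{i=0}^{n-1}z^i$ and $T=|\phi|^2$, so that $T_i=\gamma^2(n-|i|)_+/n^2$. Consider a random walk started at zero, with step law $T/\gamma^2$, that survives each step with probability $\gamma^2$. Let $q_i$ be the probability that its first positive position is $i$. The Wiener–Hopf factorization for a symmetric walk [15] states that

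$$1-T=\omega\,Q\bar Q,\qquad Q=1-q,\tag{10}$$

for a constant $\omega>0$. From its definition, $q$ is supported on $[1,n]$, has $\|q\|_1\le\gamma^2$, and satisfies $T_i\le q_i\le\sum_{r\ge1}[T^r]_i$ there.

We have $[T^r]_i\le\gamma^{2r}/n$. For $1\le i\le n$, the terms $T_jT_{i-j}$ with $|j-i/2|\le n/4$ give $[T^2]_i\ge\gamma^4/(64n)$. Thus, for large $n$,

$$\|q\|_\infty\le2\gamma^2/n,\qquad q\le T+128\,T^2.\tag{11}$$

Next define

$$\psi=\phi\,(1-\nu T)^{-1/2}=\phi\sum_{r\ge0}\binom{2r}{r}\Big(\frac{\nu T}{4}\Big)^r.$$

The ratio of successive coefficients of this series in $T$ is at least $\nu/2$, so $T\psi\le(2/\nu)\psi$. Equation (11) then gives $q\psi\le B\psi$, where $B=2/\nu+512/\nu^2$.

The band and the untruncated mask are

$$b=\tau\sum_{r=1}^Mq^r,\qquad\beta^*=\frac{(\lambda-b)\,\psi}{\sqrt{1+\kappa}},\qquad\tau=\lambda(2B)^{-M}n^{1-s}.\tag{12}$$

Since $b\psi\le\tau MB^M\psi\le\lambda\psi$, we have $0\le\beta^*\le\psi$. This step requires $\kappa>0$. At $\kappa=0$ the mask would be $(\lambda-b)\phi$, which has negative coefficients.

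Let $\beta$ be the restriction of $\beta^*$ to $[-L,L]$, and take

$$a=a^0+b+z^{3L}\beta.\tag{13}$$

For large $n$, the part $a^0+b$ is supported on $[1,L]$ and the mask on $[2L,4L]$. Only terms of $\psi$ with $r>M$ extend beyond $[-L,L]$, so $\|\beta-\beta^*\|_1=O(n^{-2})$. Both $b$ and $\beta$ have total weight $O(\gamma)$ and entries $O(\gamma/n)$. This proves admissibility and (i).

For (ii), note that $a_k=b_k$ on the band, and that $b_k=O(\tau/n)$ with $\tau=n^{1-s-o(1)}$. To bound $b_k$ below, take $r=\lfloor4k/n\rfloor$, so that $8\le r\le8\Lambda\le M$. Consider paths from $0$ to $k$ in $r$ steps whose $j$th intermediate position is within $n/10$ of $jk/r$. There are at least $(n/6)^{r-1}$ of them. All their steps lie in $[1,n/2]$, where $q_i\ge\gamma^2/(2n)$. Therefore

$$b_k\ge\tau[q^r]_k\ge\frac{\tau}{n}\Big(\frac{\gamma^2}{12}\Big)^{8\Lambda}=n^{-s-o(1)}.$$

### B. Cancellation

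From now on, $\sigma^2$, $J$ and $\zeta_t$ refer to the weights in Eq. (13). By (i), $\|a-a^0\|_2^2=O(1/n)$, so $\mathcal E_K\le\mathcal E_L=O(\ln n)$.

Let $g=Qz^{3L}\beta$ and $G=g\cdot x$. Then $\|g\|_\infty=O(1/n)$. The mask was chosen so that the covariances in Lemma 2 satisfy

$$\|w-q/J\|_2=O(1/n),\tag{14}$$

as we verify in Appendix B.

Now use $a=Qa+qa$ and $Qb=\tau(q-q^{M+1})$. These give the exact identity

$$m_0=(Qa^0+\tau q)\cdot x-\tau q^{M+1}\cdot x+\Big[G-\sum_i\frac{q_i}{J}\zeta_{-i}\Big]+\sum_iq_i\Big(m_{-i}+\frac{\zeta_{-i}}{J}\Big).\tag{15}$$

We treat its four terms in order.

1. The first is a function of $W_K$, since $n+N\le K$.
2. The second is at most $n^{-2}$ in absolute value, by Eq. (9).
3. The conditional expectation of the third given $W_L$ has norm $O(n^{-1}\ln n)$. This follows from Lemma 2, Eq. (14) and the orthogonality of the scores.
4. The fourth is within $O(n^{-1}\ln n)$ of a function of $W_K$, by Lemma 3.

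Hence $\mathbb E[x_0\mid W_L]=\mathbb E[m_0\mid W_L]$ is within $O(n^{-1}\ln n)$ of a function of $W_K$. The closest such function is $\mathbb E[x_0\mid W_K]$, so Eq. (8) proves (iii). ∎

### C. Infinitely many bands

To prove Theorem 1, start with $a_1=a_2=\theta/4$, all other weights zero, and a tolerance $r_0=1$. Call $\theta-\|a\|_1$ the unused weight. At stage $i\ge1$, do the following.

1. Apply the Proposition to the current weights, with $K_i=2n$ larger than all earlier choices. Take $n$ large enough that the added sequence uses at most half the unused weight, has $\ell^2$ norm at most $r_{i-1}/4$, and is bounded by $2^{-i}\ln(k+1)/k$. The last condition is possible by (i), because the support ends at $4L_i=O(n\ln n)$. Also require $\Lambda(K_i)K_i\le L_i$,
$$h_{K_i}-h_{L_i}\le\tfrac12K_i^{-2}\ln^3K_i,$$
and $K_i^{-s-1/i}\le a_k\le K_i^{-s+1/i}$ on the band.
2. By Lemma 1, choose $0<r_i\le\min(r_{i-1}/2,K_i^{-2})$ such that every admissible change of $\ell^2$ norm at most $r_i$ keeps $h_{K_i}-h_{L_i}\le K_i^{-2}\ln^3K_i$.
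3. Spread half the unused weight uniformly over $[1,N_i]$. Take $N_i\ge i$ so large that this addition has $\ell^2$ norm at most $r_i/4$.

The weights increase to a strictly positive sequence of total weight $\theta$. The uniform additions contribute at most $\theta/k$ at lag $k$, so $\rho(k)=a_k/\theta=O(k^{-1}\ln k)$. All changes made after band $i$ have combined $\ell^2$ norm at most $\sum_{j\ge i}r_j/2\le r_i$. Equation (3) therefore holds along the sequence $K_i$. ∎

## V. Resolution Limit

We now prove Theorem 2. If $h_K-h_L$ is small, then on windows of length $L$ the process resembles a Markov chain of order $K$. Its correlations then decay geometrically from block to block, which is incompatible with direct copying from distant lags. The geometric decay comes from the following lemma, proved in Appendix C.

**Lemma 4.** *For each admissible $a$ there is a sequence $\delta_K\to0$ such that $\|\mathbb E[f\mid\mathcal F_{-K}]\|\le\delta_K\|f\|$ for every mean-zero function $f$ of finitely many states at positive times.*

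Let $R=\lfloor(\eta/3)\ln K\rfloor$, and take $K\ge3$ so large that $R\ge1$ and $\delta_K\le1/2$. Put

$$\Sigma^2=\sum_{3RK<k\le L}a_k^2.$$

If $\Sigma=0$ there is nothing to prove. Otherwise, define

$$Z=\frac1\Sigma\sum_{3RK<k\le L}a_kx_{-k},\qquad X=\tanh Z.$$

We bound $\mathbb E[x_0X]$ from both sides.

### A. Correlation from direct copying

Fix a lag $k$ and condition on the forest. Write $Z=Z'+vx_{-k}$, where $v\ge0$ is the total coefficient of the cluster of $-k$ and $Z'$ collects the other clusters. Averaging over the sign of this cluster gives

$$\mathbb E[x_{-k}X]=\tfrac12\mathbb E\big[\tanh(Z'+v)-\tanh(Z'-v)\big]\ge0.$$

If $3RK<k\le L$, then $v\ge a_k/\Sigma$ and $a_k/\Sigma\le1$. Also $\|Z'\|\le\|Z\|\lesssim1$ by Eq. (5). Hence

$$\mathbb E[x_{-k}X]\ge\frac{a_k}{\Sigma}\,\mathbb E\operatorname{sech}^2(|Z'|+1)\gtrsim\frac{a_k}{\Sigma}.$$

Summing over $k$, we find

$$\mathbb E[x_0X]=\sum_ka_k\,\mathbb E[x_{-k}X]\gtrsim\Sigma.\tag{16}$$

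### B. Correlation through short windows

Let $t_r=-2rK$. Starting from $f_0=x_0$, define

$$f_r=\mathbb E[f_{r-1}\mid x_y:\ t_r-K<y\le t_r],\qquad1\le r\le R.$$

Successive blocks are separated by $K$ sites, so Lemma 4 gives $\|f_r\|\le\delta_K\|f_{r-1}\|$.

For $t_r<t\le t_{r-1}$, let $\mathcal S_t=\sigma(x_y:t_r-K<y<t)$. Revealing $x_t$ changes the conditional expectation of $f_{r-1}$ by $c_t(x_t-\mathbb E[x_t\mid\mathcal S_t])$, where $c_t$ is $\mathcal S_t$-measurable. Adding these increments over all stages gives

$$x_0=f_R+\sum_{t_R<t\le0}c_t\big(x_t-\mathbb E[x_t\mid\mathcal S_t]\big).\tag{17}$$

Each $\mathcal S_t$ contains at least the $K$ states preceding $t$, and none before time $-L$. By stationarity and Eq. (8),

$$\big\|\mathbb E[x_t\mid x_{-L},\dots,x_{t-1}]-\mathbb E[x_t\mid\mathcal S_t]\big\|^2\le2(h_K-h_L).$$

Moreover, $Xc_t$ is a function of $x_{-L},\dots,x_{t-1}$, and $|X|\le1$. Multiplying Eq. (17) by $X$ and applying Cauchy–Schwarz yields

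$$\mathbb E[x_0X]\le\delta_K^R+\sqrt{2(h_K-h_L)}\,\sum_t\|c_t\|.\tag{18}$$

It remains to bound the last sum. Within a stage the increments are orthogonal, and each has squared norm at least $(1-\theta^2)\|c_t\|^2$. In the first stage, for $0\le i<2K$,

$$(1-\theta^2)\sum_{j=i}^{2K-1}\|c_{-j}\|^2\le\big\|\mathbb E[x_0\mid\mathcal F_{-i}]\big\|^2\le\sum_{j\ge i}u_j^2.$$

Summing over $i$ and using Eq. (6) gives $\sum_{j<2K}(j+1)\|c_{-j}\|^2\lesssim\mathcal E_K$. By Cauchy–Schwarz, this stage contributes at most a constant times $\sqrt{\mathcal E_K\ln K}$.

Equation (6) also gives $K\|f_1\|^2\le K\sum_{j\ge2K}u_j^2\lesssim\mathcal E_K$. Stage $r\ge2$ therefore contributes at most a constant times $\sqrt K\,\|f_{r-1}\|\lesssim2^{-r}\sqrt{\mathcal E_K}$.

Combining these estimates with Eqs. (16) and (18),

$$\Sigma^2\lesssim\delta_K^{2R}+(h_K-h_L)\,\mathcal E_K\ln K.$$

Since $\delta_K\to0$, we have $\delta_K^{2R}\le K^{-p}$ for large $K$. Since $3RK\le\eta K\ln K$, Eq. (4) follows. ∎

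## VI. Discussion

Positive couplings do not guarantee that dynamical information detects memory at the lags where it acts. In our examples the partial autocorrelation is at least $\theta\rho(k)$ at every lag, yet whole bands add almost nothing to the best nonlinear prediction. The cause is the strict inequality $J\sigma^2>1$. The recent states reveal more about an unobserved input than their autocorrelations suggest, and this strengthens explaining away enough to cancel direct copying.

Theorem 2 limits the effect. For $1\le s<3/2$ and $\rho(k)=O(k^{-1}\ln k)$, a band with weights $k^{-s+o(1)}$ can lose a power of its expected information when its ratio is $o(\ln K)$, and cannot when its ratio is of order $\ln K$.

Our distributions are designed and nonmonotonic, so they do not contradict the simulations in Ref. [3]. We have determined the optimal length of a hidden band, but not its optimal depth. We do not know whether the exponent $2$ in Eq. (3) can be increased, whether long bands with $s\ge3/2$ can be hidden, or whether $I_k$ can vanish exactly while $\rho(k)>0$.

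## End Matter

## Appendix A: Prediction from a finite window

### A.1 Changing the input

Given the states before a finite window, the law of the window depends on them only through the input vector $\xi$, where $\xi_t$ is their contribution to $m_t$. Write $\mathbb E_\xi$ for expectation under this law. For a function $f$ of the window, put

$$F(\xi)=\mathbb E_\xi f,\qquad V(\xi)=(\mathbb E_\xi f^2)^{1/2},\qquad F_t'(\xi)=\mathbb E_\xi[f\zeta_t].$$

Bessel's inequality gives $\|F'(\xi)\|_2\lesssim V(\xi)$.

If another past produces the input $\xi+d$, the likelihood ratio up to time $t$ is exactly

$$\Pi_t=\prod_{t'\le t}(1+d_{t'}\zeta_{t'}),\tag{A1}$$

with the product taken over the window. Suppose $\|d\|_2\le1$. Then $\mathbb E_\xi(\Pi_t-1)^2\le e^{\|d\|_2^2/(1-\theta^2)}-1\lesssim\|d\|_2^2$. The full ratio $\Pi$ satisfies

$$\Pi-1-\sum_td_t\zeta_t=\sum_td_t\zeta_t(\Pi_{t-1}-1).$$

The terms on the right are orthogonal, so their sum has second moment $\lesssim\|d\|_2^4$. By Cauchy–Schwarz,

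$$\Big|F(\xi+d)-F(\xi)-\sum_td_tF_t'(\xi)\Big|\lesssim\|d\|_2^2\,\big[V(\xi)+V(\xi+d)\big].\tag{A2}$$

For $\|d\|_2>1$, the same bound follows from $|F|\le V$ and $\|F'\|_2\lesssim V$.

### A.2 Proof of Lemma 2

Take a function $f(W_L)$ with $\|f\|=1$, so that $\|V(\xi)\|=1$. Restrict the forest to times $y<-L$. For each of its clusters $\mathcal C$, with sign $x_{\mathcal C}$, define

$$g_{\mathcal C}=\sum_{y\in\mathcal C}g_{-y},\qquad d_{\mathcal C}(t)=\sum_{y\in\mathcal C}a_{t-y}\quad(-L\le t\le-1).$$

Then $G=\sum_{\mathcal C}g_{\mathcal C}x_{\mathcal C}$ and $\xi=\sum_{\mathcal C}x_{\mathcal C}d_{\mathcal C}$. The vector $\hat w=\sum_{\mathcal C}g_{\mathcal C}d_{\mathcal C}$ has mean $\mathbb E\hat w_{-i}=w_i$.

Given the forest, flipping one sign preserves the law of $\xi$. Therefore

$$\mathbb E[Gf]=\tfrac12\mathbb E\sum_{\mathcal C}g_{\mathcal C}x_{\mathcal C}\big[F(\xi)-F(\xi-2x_{\mathcal C}d_{\mathcal C})\big].$$

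Apply Eq. (A2), and use the same symmetry to replace the flipped value of $V$ by $V(\xi)$. This gives

$$\Big|\mathbb E[Gf]-\mathbb E\sum_t\hat w_tF_t'(\xi)\Big|\lesssim\Big\|\sum_{\mathcal C}|g_{\mathcal C}|\,\|d_{\mathcal C}\|_2^2\Big\|.\tag{A3}$$

Put $v_y=\sum_{t=-L}^{-1}a_{t-y}^2$, and let $\mathcal C_y$ be the cluster of $y$. We have

$$\sum_{y<-L}v_y\le\mathcal E_L,\qquad\|d_{\mathcal C}\|_2^2\le|\mathcal C|\sum_{y\in\mathcal C}v_y.$$

The random sum on the right of Eq. (A3) is thus at most $\|g\|_\infty\sum_yv_y|\mathcal C_y|^2$. By the moment bounds of Sec. III B, its norm is $\lesssim\|g\|_\infty\mathcal E_L$.

Next we replace $\hat w$ by its mean. The Efron–Stein inequality [16] states that $\operatorname{Var}Y\le\sum_y\mathbb E(Y-Y^{(y)})^2$ when $Y$ is a square-integrable function of independent variables and $Y^{(y)}$ does not depend on the $y$th. Apply it to the parent choices, forming $Y^{(y)}$ by making $y$ a root. This changes $\hat w_t$ by at most $\|g\|_\infty|\mathcal C_y|\,d_{\mathcal C_y}(t)$. Hence

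$$\mathbb E\|\hat w-\mathbb E\hat w\|_2^2\le\|g\|_\infty^2\sum_yv_y\,\mathbb E|\mathcal C_y|^4\lesssim\|g\|_\infty^2\mathcal E_L.$$

Since $\mathbb E\|F'(\xi)\|_2^2\lesssim1$, we conclude that

$$\Big|\mathbb E\Big[f\Big(G-\sum_iw_i\zeta_{-i}\Big)\Big]\Big|\lesssim\|g\|_\infty\mathcal E_L.$$

Taking the supremum over $f$ proves the lemma. ∎

### A.3 Proof of Lemma 3

For $-K\le t\le-1$, let $\xi_t=\sum_{y<-K}a_{t-y}x_y$. The quantities $m_t^\circ=m_t-\xi_t$ and $\zeta_t^\circ=x_t/(1+x_tm_t^\circ)$ are bounded functions of $W_K$. Using $\zeta_t^\circ-\zeta_t=\xi_t\zeta_t\zeta_t^\circ$ twice, we find

$$\Big(m_t+\frac{\zeta_t}J\Big)-\Big(m_t^\circ+\frac{\zeta_t^\circ}J\Big)=-\frac{\xi_t(\zeta_t^2-J)+\xi_t^2\zeta_t^2\zeta_t^\circ}{J}.\tag{A4}$$

We must bound the sum of the right side against the weights $q_{-t}$. Put $U_t^2=\sum_{j>t+K}u_j^2$. By Eqs. (5) and (6), $\|\xi_t\|_{L^4}\lesssim U_t$ and $\sum_tU_t^2\lesssim\mathcal E_K$. The terms containing $\xi_t^2$ therefore contribute $\lesssim\|q\|_\infty\mathcal E_K$ in norm.

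For the other terms, expand

$$\zeta_t^2-J=\sum_{y\le t}D_{t,y},\qquad D_{t,y}=\mathbb E[\zeta_t^2\mid\mathcal F_y]-\mathbb E[\zeta_t^2\mid\mathcal F_{y-1}].$$

If we flip $x_y$ and keep all later choices, then $x_{t'}$ changes with probability $u_{t'-y}$. Since $\zeta_t^2$ is Lipschitz in $(x_t,m_t)$ and $au\le u$, it follows that $|D_{t,y}|\lesssim u_{t-y}$.

By Azuma–Hoeffding, $\sum_{y<-K}D_{t,y}$ has $L^4$ norm $\lesssim U_t$. These terms again contribute $\lesssim\|q\|_\infty\mathcal E_K$.

Finally, every $\xi_t$ is $\mathcal F_{-K-1}$-measurable, so the contributions of distinct $y\ge-K$ are orthogonal. By Young's inequality, their sum has second moment at most a constant times

$$\mathbb E\sum_{y\ge-K}\Big(\sum_{t\ge y}|q_{-t}\xi_t|\,u_{t-y}\Big)^2\lesssim\|q\|_\infty^2\sum_tU_t^2\lesssim\|q\|_\infty^2\mathcal E_K.$$

Since $\mathcal E_K\ge1$, the lemma follows with $\Psi=\sum_iq_i(m_{-i}^\circ+\zeta_{-i}^\circ/J)$. ∎

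## Appendix B: Covariance of the mask

Here we prove Eq. (14). Separating the mask from the other weights in $\xi_{-i}$ gives

$$w_i=[Q|\beta|^2S]_i+\sum_{L<k\le2L}(a^0+b)_{k-i}\,[gS]_k,\qquad1\le i\le L.\tag{B1}$$

Put $A=1-a^0-b$ and $\chi=\beta/A$. Then $1-a=A(1-z^{3L}\chi)$, and the Poisson kernel expansion gives

$$S=\frac{\sigma^2}{|A|^2(1-|\chi|^2)}\Big[1+\sum_{r\ge1}\big(z^{3Lr}\chi^r+z^{-3Lr}\bar\chi^r\big)\Big].\tag{B2}$$

Consider the submultiplicative norm $\|f\|_*=\sum_j|f_j|e^{|j|/n}$. Each of $\phi,T,q,b,\psi,\beta$ has norm $O(\gamma)$, while $\|a^0\|_*\to\|a^0\|_1<1$. Thus $\|1/A\|_*=O(1)$ and $\|\chi\|_*=O(\gamma)$.

By Eq. (B2), both $gS$ and $Q|\beta|^2S$ have the form $\sum_{r\in\mathbb Z}z^{3Lr}H_r$ with $\sum_r\|H_r\|_*=O(1)$. The coefficients at distance at least $L$ from their centers $3Lr$ have total absolute value $O(e^{-L/n})=O(1/n)$.

The interval $(L,2L]$ is that far from every center, and $[1,L]$ is that far from every center except zero. Up to an error of $\ell^1$ norm $O(1/n)$, Eq. (B1) therefore becomes

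$$w_i=[QP]_i,\qquad P=\frac{\sigma^2|\chi|^2}{1-|\chi|^2}.\tag{B3}$$

On the unit circle,

$$|A|\ge1-\theta,\qquad|A-(\lambda-b)|\le N|1-z|,\qquad|(1-z)\psi|=O(1/n).$$

Together with Eq. (12) and $\|\beta-\beta^*\|_1=O(n^{-2})$, these give $\chi=\psi/\sqrt{1+\kappa}+O(1/n)$ uniformly. Consequently,

$$|\chi|^2=\frac{T}{1+\kappa-\kappa T}+O(1/n),\qquad P=\frac{\sigma^2}{1+\kappa}\,\frac{T}{1-T}+O(1/n).$$

By Eq. (10), $QT/(1-T)=1/(\omega\bar Q)-Q$. Its coefficient at each $i\ge1$ is $q_i$, because $1/\bar Q$ contains no positive powers. Parseval's identity now gives

$$\Big\|w-\frac{\sigma^2}{1+\kappa}\,q\Big\|_2=O(1/n).$$

Finally, Lemma 1 gives $J\sigma^2=1+\kappa+O(n^{-1/2})$, and $\|q\|_2=O(n^{-1/2})$. This proves Eq. (14). ∎

## Appendix C: Decay of correlations across a gap

Here we prove Lemma 4. Expand $f=\sum_tc_t\varepsilon_t$ in martingale differences, where $c_t=\mathbb E[f\zeta_t\mid\mathcal F_{t-1}]$. Then

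$$\sum_t\|c_t\|^2\lesssim\|f\|^2,\qquad\big\|\mathbb E[f\mid\mathcal F_{-K}]\big\|^2\le\sum_{y\le-K}\|c_y\|^2.$$

Use the notation of Appendix A.1, with a window that starts at time $1$. For $y\le0$ and $t\ge1$, put

$$d_y(t)=\sum_{y'\in\mathcal T_y,\ y'\le0}a_{t-y'}.$$

Flipping $x_y$ and its descendants up to time zero changes the input by $-2x_yd_y$. The coefficient $c_y$ is half the difference between the conditional means of $f$ for $x_y=\pm1$. Telescoping the likelihood ratio in Eq. (A1) therefore gives

$$c_y=\tfrac12\mathbb E\big[x_y\big(F(\xi)-F(\xi-2x_yd_y)\big)\,\big|\,\mathcal F_{y-1}\big]=\mathbb E\Big[\sum_{t\ge1}d_y(t)\,c_t\,\Pi_{t-1}\,\Big|\,\mathcal F_{y-1}\Big].$$

Here $0\le\Pi_{t-1}\le e^{2\|d_y\|_1/(1-\theta)}$. Since $d_y$ is independent of $\mathcal F_{y-1}$, Cauchy–Schwarz yields

$$\|c_y\|^2\le\pi_y\,\mathbb E\sum_{t\ge1}d_y(t)c_t^2,\qquad\pi_y=\mathbb E\big[\|d_y\|_1e^{4\|d_y\|_1/(1-\theta)}\big].\tag{C1}$$

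Next,

$$\sum_{y\le0}d_y(t)=\sum_{y'\le0}a_{t-y'}\,\ell_{y'},$$

where $\ell_{y'}$ is the number of sites on the ancestral line of $y'$. Given all the states, the parent choices are independent, because the joint law of each choice and its state depends on the past only through the states. Each site is then a root with probability at least $(1-\theta)/2$. The conditional mean of $\ell_{y'}$ is thus at most $2/(1-\theta)$. Summing Eq. (C1) gives

$$\sum_{y\le-K}\|c_y\|^2\lesssim\Big(\sup_{y\le-K}\pi_y\Big)\|f\|^2.$$

It remains to show that $\pi_y\to0$ as $y\to-\infty$. Let $\Gamma_j=\sum_{k>j}a_k$, which decreases to zero. By translation invariance, $\|d_y\|_1$ has the law of

$$\sum_{j\in\mathcal T_0,\ j\le|y|}\Gamma_{|y|-j}.$$

This tends to zero almost surely, since $\mathcal T_0$ is finite. It is also bounded by $\sum_{0\le j<|\mathcal T_0|}\Gamma_j$, a deterministic sublinear function of $|\mathcal T_0|$. Equation (7) then permits dominated convergence, so $\pi_y\to0$. ∎
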